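# Sharp Residual Bounds for General Viscosity Approximation of Nonexpansive Semigroups at the Critical Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the implicit viscosity equations of Li, Huang, and Kim can be solved when the strongly positive operator is not assumed self-adjoint. For Lipschitzian $\phi$-strongly pseudocontractive mappings with a regular gauge $\phi$, we find the worst-case minimal residual for small step sizes, up to a constant rescaling of the step size. At the critical parameter $\gamma=\bar\gamma$, this residual can be positive at every step, even for a linear semigroup and an operator arbitrarily close to the identity. For a finite-dimensional family of examples, the same threshold separates dimension-free from exponential query complexity. We also characterize unique solvability and show that sufficiently accurate approximate solutions still converge strongly under the usual parameter conditions.

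## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space, $A$ is a bounded linear operator on $H$, and
$$\langle Ax,x\rangle\ge\bar\gamma\|x\|^2\quad(x\in H),\qquad 0<\gamma\le\bar\gamma. \tag{1.1}$$
A *gauge* is a strictly increasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. We write $\mathcal F_\phi$ for the class of Lipschitzian mappings $f:H\to H$ that are $\phi$-strongly pseudocontractive:
$$\langle f(x)-f(y),x-y\rangle\le\|x-y\|^2-\phi(\|x-y\|)\|x-y\|. \tag{1.2}$$
Put $\psi(r)=\gamma\phi(r)/r$. We assume $\psi_\infty:=\sup\psi<\infty$, since otherwise $\mathcal F_\phi$ is empty. The gauge is called

(i) *flat* if $\psi(r)\to0$ as $r\to0$;

(ii) *regular* if it is flat, $\psi$ is continuous and strictly increasing, and $\sup_{r>0}\psi(2r)/\psi(r)<\infty$.

By $\Gamma=\{T(s):s\ge0\}$ we always mean a strongly continuous semigroup of nonexpansive mappings on $H$ whose set $F(\Gamma)$ of common fixed points is nonempty. We study the process
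$$x_n=(I-\alpha_nA)T_nx_n+\alpha_n\gamma f(x_n), \tag{1.3}$$
where $\alpha_n\in(0,1]$, $t_n>0$, and one of the following holds:
$$T_nx=\frac1{t_n}\int_0^{t_n}T(s)x\,ds,\qquad \alpha_n\to0,\quad t_n\to\infty; \tag{1.4}$$
$$T_n=T(t_n),\qquad t_n\to0,\quad \alpha_n/t_n\to0. \tag{1.5}$$

Marino and Xu [8] introduced (1.3) for a single nonexpansive mapping and a contraction $f$. S. Li et al. [5] treated the means (1.4), and Tian [14] replaced $A$ by a Lipschitzian strongly monotone operator. These results impose a strict upper bound on $\gamma$. Li, Huang, and Kim [6] admitted $f\in\mathcal F_\phi$ and reached the critical value $\gamma=\bar\gamma$. Their Theorems 3.1 and 3.6 assert that (1.3) is well defined and converges strongly to the solution $x^*\in F(\Gamma)$ of
$$\langle (A-\gamma f)x^*,x-x^*\rangle\ge0\qquad(x\in F(\Gamma)). \tag{1.6}$$
They assume $\phi(r)\to\infty$ and, for (1.5), that $T(s)\to I$ uniformly on bounded sets as $s\to0$.

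Their proofs use the estimate $\|I-\alpha A\|\le1-\alpha\bar\gamma$ from [8]. It holds for small $\alpha$ when $A$ is self-adjoint, but in a real space (1.1) yields it only up to an error $O(\alpha^2)$. A strict bound on $\gamma$ absorbs this error. We ask what the error costs at $\gamma=\bar\gamma$, and hence how far the results of [6] extend beyond self-adjoint operators.

For a nonexpansive $T$ and $\alpha\in(0,1]$, the *residual* is
$$R(x)=x-(I-\alpha A)Tx-\alpha\gamma f(x). \tag{1.7}$$
Let $B=A-\gamma I$ and
$$d(s)=\max\Big\{0,\ \sup\limsup_{k\to\infty}\big(s\|B^*x_k\|^2-\langle Bx_k,x_k\rangle\big)\Big\}, \tag{1.8}$$
where the supremum is over weakly null sequences of unit vectors. In finite dimensions $d=0$. For regular $\phi$, set
$$E(\alpha)=\alpha\,d(\alpha)\,\psi^{-1}(d(\alpha)),\qquad 0<\alpha\le\alpha_0:=\min\Big\{1,\frac1{2\gamma},\frac{\psi(1)}{8\|B\|^2}\Big\}, \tag{1.9}$$
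with $\psi^{-1}(0)=0$. Our main result is that, for regular $\phi$, for $\alpha\le\alpha_0$, and for either form of $T_n$,
$$E(c\alpha)\le\sup_{\Gamma,\ f\in\mathcal F_\phi}\ \inf_{x\in H}\|R(x)\|\le E(\alpha), \tag{1.10}$$
where $c>0$ depends only on $A,\gamma,\phi$. If $d(s)>0$ for all $s>0$, then one linear semigroup and one $f$ make (1.3) unsolvable for all $\alpha_n,t_n$ simultaneously. Thus the existence assertions of [6] need a hypothesis beyond (1.1).

We also prove a finite-dimensional complexity counterpart of (1.10), find the exact conditions under which (1.3) is well defined for large $n$, and recover convergence for approximate solutions.

## 2. Preliminaries

We use four known results. The first is a standard consequence of the Browder–Minty theory.

**Lemma 2.1** (see [4, Chapter III]). *Let $W:H\to H$ be continuous, with $\langle Wx-Wy,x-y\rangle\ge\omega(\|x-y\|)\|x-y\|$, where $\omega$ is nondecreasing, unbounded, and positive on $(0,\infty)$. Then $W$ is a homeomorphism of $H$, and its variational inequality on any nonempty closed convex set has a unique solution.*

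**Lemma 2.2** (see [1, 9]). *There are $L\ge1$, $\delta\in(0,1]$, and an $L$-Lipschitzian mapping $\Phi$ from $\ell^2$ into its closed unit ball such that $\|y-\Phi(y)\|\ge\delta$ for all $y$.*

**Lemma 2.3** (see [10], which builds on [3]). *There are constants $L\ge1$ and $\delta,c_0>0$ with the following property for all large $N$. Any algorithm that, given evaluation access to an arbitrary $L$-Lipschitzian mapping $\Phi$ from Euclidean $\mathbb R^N$ into its closed unit ball, finds $y$ with $\|y-\Phi(y)\|\le\delta$ needs at least $2^{c_0N}$ evaluations in the worst case.*

The original statements concern self-mappings of the unit ball and of a cube with the normalized Euclidean norm, respectively. The versions above follow by rescaling and composing with the metric projection.

**Lemma 2.4** (see [11, 12]). *Assume (1.4) or (1.5), and let $u\in H$. The solutions of $y_n=\alpha_nu+(1-\alpha_n)T_ny_n$ converge strongly to the point of $F(\Gamma)$ nearest to $u$.*

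Since $\langle Bx,x\rangle\ge0$, the function $|x|_B=\langle Bx,x\rangle^{1/2}$ is a seminorm. Also, $d$ is nondecreasing, and
$$d(s)\le s\|B\|^2,\qquad d(as)\le a\,d(s)\quad(0<a\le1). \tag{2.1}$$
Write $D=\gamma(I-f)$. Condition (1.2) is equivalent to
$$\langle Dx-Dy,x-y\rangle\ge\psi(\|x-y\|)\|x-y\|^2. \tag{2.2}$$

**Lemma 2.5.** *Let $f\in\mathcal F_\phi$, let $T$ be nonexpansive, and let $\alpha\le\alpha_0$ and $m=1-\alpha\gamma$.*

(1) *If $\|x-y\|\ge\varepsilon>0$, then $\langle Dx-Dy,x-y\rangle\ge\frac12\psi(\varepsilon)\|x-y\|^2$.*

(2) *We have*
$$\langle Rx-Ry,x-y\rangle\ge\alpha\langle Dx-Dy,x-y\rangle-\alpha^2\|B\|^2\|x-y\|^2. \tag{2.3}$$
*If $B$ is cocoercive, that is, $|x|_B^2\ge s\|Bx\|^2$ for some $s>0$ and all $x$, then the last term can be omitted for $\alpha\le s$.*

(3) *$I-\alpha A=S+K$, where $\|S\|\le m+\alpha d(\alpha)$, $K$ is compact, and $\|K\|\le\alpha^2\|B\|^2$.*

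*Proof.* For (1), split the segment $[x,y]$ into equal pieces with length in $[\varepsilon,2\varepsilon)$ and apply (2.2) to each piece. This observation is known; compare [7, Proposition 4.1].

Let $V=I-\alpha A=mI-\alpha B$. Since $2m\ge1$, every unit vector $x$ satisfies
$$\|Vx\|^2\le m^2+2m\alpha\big(\alpha\|Bx\|^2-|x|_B^2\big). \tag{2.4}$$
Thus $\|V\|\le m+\alpha^2\|B\|^2$, and $\|V\|\le m$ in the cocoercive case. As $R=mI-VT+\alpha D$, this proves (2).

Inequality (2.4) also holds with $V^*,B^*$ in place of $V,B$. Hence $\limsup\|V^*x_k\|\le a:=m+\alpha d(\alpha)$ for weakly null unit sequences. The essential spectrum of $|V^*|=(VV^*)^{1/2}$ therefore lies in $[0,a]$. Using the polar decomposition $V=|V^*|U$, take $S=\min(|V^*|,a)U$ and $K=(|V^*|-a)_+U$. $\square$

The next lemma places an arbitrary Lipschitzian fixed point problem inside a monotone operator.

**Lemma 2.6.** *Let $\Phi$ be an $L$-Lipschitzian mapping of a Hilbert space into its closed unit ball, with $L\ge1$. Let $0<\nu\le\Lambda$ and $r>0$, let $P_r$ be the projection onto the ball of radius $r$ about $0$, and put*
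$$g(y)=\nu y+\frac{\nu}{2L}\big(y-r\Phi(y/r)\big)+\Lambda(y-P_ry).$$
*Then $g$ is $3\Lambda$-Lipschitzian and $\|g(0)\|\le\nu r$. With $t=\|y-y'\|$,*
$$\langle g(y)-g(y'),y-y'\rangle\ge\frac\nu2t^2+\Lambda\Big(\frac{t^2}2-2r^2\Big)_+, \tag{2.5}$$
$$\|g(y)-\nu y\|\ge\frac{\nu r}{2L}\,\|y/r-\Phi(y/r)\|. \tag{2.6}$$

*Proof.* The term containing $\Phi$ is $\nu/2$-Lipschitzian, and $I-P_r$ is monotone and nonexpansive. The first two assertions follow. The contribution of $I-P_r$ to the inner product is at least $t(t-2r)\ge t^2/2-2r^2$, which gives (2.5).

For $\|y\|\le r$, (2.6) is an equality. For $\|y\|>r$, the vector $y-P_ry$ is a positive multiple of $y$, and $\langle y-r\Phi(y/r),y\rangle\ge0$. Adding $\Lambda(y-P_ry)$ therefore cannot decrease the norm. $\square$

**Lemma 2.7.** *Suppose $d(s)>0$, $s\|B\|\le1/2$, and $1<\lambda\le6/5$. There is $\beta\in(0,\|B\|]$ with $s\beta^2\ge d(s)/4$ such that, for each finite-dimensional subspace $Z$, some orthonormal pair $e,w\in Z^\perp$ satisfies*
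$$|e|_B^2\le2s\beta^2,\qquad \beta\le\langle Aw,e\rangle\le\lambda\beta.$$

*Proof.* Choose weakly null unit vectors $x_k$ with $\|B^*x_k\|\to b$, $|x_k|_B^2\to\eta$, and $sb^2-\eta\ge d(s)/2$. Then $\eta<sb^2\le b/2$. Choose $\beta$ with $\beta<(b^2-\eta^2)^{1/2}<\lambda\beta$. We get $\beta^2>b^2/2$, so $\eta<2s\beta^2$ and $s\beta^2\ge d(s)/4$.

Projecting $x_k$ onto $(Z+BZ)^\perp$ and normalizing changes the sequence by a norm-null sequence. Let $e$ be a late term of the new sequence, and let $w$ be the normalization of $B^*e-|e|_B^2e$. Then $e,w\in Z^\perp$ are orthonormal, and
$$\langle Aw,e\rangle=\langle w,B^*e\rangle=\big(\|B^*e\|^2-|e|_B^4\big)^{1/2}.$$
The required inequalities hold for all sufficiently late terms. $\square$

## 3. Main Results

For a Borel probability measure $\mu$ on $[0,\infty)$, put
$$T_\mu x=\int T(s)x\,d\mu(s),\qquad q(\mu)=\int(1-e^{-s})\,d\mu(s).$$
The mappings in (1.4) and (1.5), and the Cesàro means of $T(1)$, all have this form. With $G=A-\gamma f=B+D$, we have
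$$R(x)=(I-\alpha A)(x-Tx)+\alpha G(x). \tag{3.1}$$
We begin with the lower bound.

**Theorem 3.1.** *Let $\phi$ be flat, and suppose that $d(s)>0$ for every $s>0$. There are an orthogonal projection $P$ and a mapping $f\in\mathcal F_\phi$ with the following property. For the semigroup*
$$T(s)=I-(1-e^{-s})P,$$
*every $\alpha\in(0,1]$, and every $\mu$ not concentrated at $0$, the residual with $T=T_\mu$ satisfies $\inf_x\|R(x)\|>0$. If $\phi$ is regular, they can be chosen so that*
$$\inf_{x\in H}\|R(x)\|\ge E\big(c\,q(\mu)^2\alpha\big), \tag{3.2}$$
*where $c>0$ depends only on $A,\gamma,\phi$.*

*Proof.* Take $\Phi,L,\delta$ from Lemma 2.2, and set
$$\sigma=\frac{\delta}{12L},\qquad\lambda=(1+\sigma)^{1/4},\qquad \Lambda=\max\Big\{\frac1{\alpha_0},\ 2\|B\|+4\psi_\infty,\ \frac{\lambda\|A\|}{\lambda-1}\Big\}.$$

*Step 1: coordinates.* For $j\ge1$, let $\theta_j=\lambda^{-j}/\Lambda$ and $s_j=\theta_j/16$. Take $\beta_j$ from Lemma 2.7 with $s=s_j$, and put
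$$\nu_j=\theta_j\beta_j^2,\qquad \kappa_j=d(s_j)/2.$$
Then $8\kappa_j\le\nu_j\le\Lambda$.

Enumerate the triples of positive integers. By Lemma 2.7, choose successively orthonormal pairs $e_{ijk},w_{ijk}$ with
$$|e_{ijk}|_B^2\le\nu_j/8,\qquad \beta_j\le\langle Aw_{ijk},e_{ijk}\rangle\le\lambda\beta_j. \tag{3.3}$$
Take each pair orthogonal to all earlier pairs and to their images under $A$ and $A^*$. Thus $\langle v,v'\rangle=\langle Av,v'\rangle=0$ whenever $v,v'$ belong to different pairs.

Describe $x\in H$ by the sequences
$$y_{ij}=(\langle x,e_{ijk}\rangle)_k,\qquad z_{ij}=(\langle x,w_{ijk}\rangle)_k$$
in $\ell^2$, together with its component $x^0$ orthogonal to all pairs. Let $P$ be the projection onto the closed span of the $w_{ijk}$. Let $b_{ij}$ and $a_{ij}$ be the diagonal operators on $\ell^2$ with entries $\langle Aw_{ijk},e_{ijk}\rangle$ and $\langle Aw_{ijk},w_{ijk}\rangle$, respectively.

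*Step 2: radii.* We choose square-summable numbers $\rho_j>0$ such that
$$\sum_{j:\ \kappa_j<\psi(t)}\rho_j^2\le t^2/3\qquad(t>0). \tag{3.4}$$
For a general flat gauge, $\rho_j=2^{-j}\min\{1,\inf\{t:\psi(t)>\kappa_j\}\}$ works.

For a regular gauge, choose an integer $l\ge1$ with $\psi(2r)\le\lambda^l\psi(r)$ for all $r$. By (2.1), $\kappa_j<\psi(1)$ and $\kappa_{j+1}\le\kappa_j/\lambda$. Hence $\psi^{-1}(\kappa_{j+l})\le\frac12\psi^{-1}(\kappa_j)$, and summing a geometric series gives (3.4) with
$$\rho_j=c_1\psi^{-1}(\kappa_j),\qquad c_1=1/(2\sqrt l).$$
In both cases put $r_{ij}=2^{-i}\rho_j$.

*Step 3: the mapping $f$.* Let $g_{ij}$ be given by Lemma 2.6 with $\nu=\nu_j$ and $r=r_{ij}$. Define $G$ by
$$(y_{ij},z_{ij})\longmapsto\big(g_{ij}(y_{ij})+\tau_ib_{ij}z_{ij},\ \Lambda z_{ij}-\tau_ib_{ij}y_{ij}\big),\qquad x^0\longmapsto\Lambda x^0,$$
where $\tau_i=2^{-i-1}$. Since $\sum r_{ij}^2<\infty$, this is a Lipschitzian mapping of $H$ into $H$. Put $f=(A-G)/\gamma$, so that $D=G-B$.

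Let $t=\|x-x'\|>0$, $t_{ij}=\|y_{ij}-y'_{ij}\|$, and $t_*^2=t^2-\sum t_{ij}^2$. The seminorm inequality $|v+v'|_B^2\le2|v|_B^2+2|v'|_B^2$, the orthogonality relations, and (3.3) give
$$|x-x'|_B^2\le\sum_{i,j}\frac{\nu_j}4t_{ij}^2+2\|B\|t_*^2.$$
The terms containing $\tau_i$ cancel in $\langle Gx-Gx',x-x'\rangle$. By (2.5),
$$\langle Dx-Dx',x-x'\rangle\ge(\Lambda-2\|B\|)t_*^2+\sum_{i,j}\Big[\frac{\nu_j}4t_{ij}^2+\Lambda\Big(\frac{t_{ij}^2}2-2r_{ij}^2\Big)_+\Big].$$
If $\kappa_j\ge\psi(t)$, the bracket is at least $2\psi(t)t_{ij}^2$. Otherwise it is at least $2\psi(t)t_{ij}^2-8\psi(t)r_{ij}^2$, because $\Lambda\ge4\psi(t)$. By (3.4), the right side is at least $(2-8/9)\psi(t)t^2$. Hence (2.2) holds and $f\in\mathcal F_\phi$.

*Step 4: the residual.* Fix $\alpha$ and $\mu$, and let $q=q(\mu)\in(0,1)$. Then $T_\mu=I-qP$. Choose $i$ with $q/4\le\tau_i<q/2$, and put
$$\theta=\frac{\tau_i(q-\tau_i)}{\Lambda+q/\alpha}\in\Big[\frac{\alpha q^2}{11\Lambda},\frac1{4\Lambda}\Big].$$
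Choose $j$ with $\theta_j\le\theta<\lambda\theta_j$, and drop the indices $i,j$.

By (3.1), the two components of $R(x)/\alpha$ in this block are
$$u=g(y)-(q-\tau)bz,\qquad v=Mz-\tau by,$$
where $M=(\Lambda+q/\alpha)I-qa$. The diagonal entries of $M$ lie between $(\Lambda+q/\alpha)/\lambda$ and $\Lambda+q/\alpha$, and $\|(q-\tau)bM^{-1}\|\le1$. Eliminating $z$ gives
$$g(y)-Vy=u+(q-\tau)bM^{-1}v,\qquad V=\tau(q-\tau)b^2M^{-1}. \tag{3.5}$$
The entries of $V$ lie in $[\nu,\lambda^4\nu]$, so $\|V-\nu I\|\le\sigma\nu$.

For every $\xi\in\ell^2$,
$$\|\xi-\Phi(\xi)\|\ge\max\{\delta,\|\xi\|-1\}\ge\delta(1+\|\xi\|)/3.$$
Thus (2.6) gives $\|g(y)-\nu y\|\ge2\sigma\nu(r+\|y\|)$, and therefore $\|g(y)-Vy\|\ge2\sigma\nu r$. It follows from (3.5) that
$$\|R(x)\|\ge\sigma\alpha\nu_jr_{ij}>0\qquad(x\in H).$$

For regular $\phi$, this bound is at least $4\sigma c_1\alpha q\,\kappa_j\psi^{-1}(\kappa_j)$. Moreover,
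$$\kappa_j\ge d(s_j/2)\ge d\big(\alpha q^2/(400\Lambda)\big).$$
So (3.2) holds with $c=\min\{4\sigma c_1,1/(400\Lambda)\}$. $\square$

**Theorem 3.2.** *Let $T:H\to H$ be nonexpansive, $f\in\mathcal F_\phi$, and $\alpha\le\alpha_0$. If $d(\alpha)=0$, then $R$ has a zero. If $\phi$ is regular, then $\inf_x\|R(x)\|\le E(\alpha)$.*

*Proof.* Let $\kappa=d(\alpha)$, take $m,S,K$ from Lemma 2.5, and put
$$W=(m+\alpha\kappa)I-ST+\alpha D.$$
The mapping $(m+\alpha\kappa)I-ST$ is monotone. By Lemmas 2.1 and 2.5, $W$ has a continuous inverse $X$, and
$$\alpha\gamma\phi(\|Xz-Xz'\|)\le\|z-z'\|,\qquad \|Xz-Xz'\|\le1+\frac{2\|z-z'\|}{\alpha\psi(1)}. \tag{3.6}$$
Define $\Psi=(\alpha\kappa I+KT)\circ X$. Then $R(Xz)=z-\Psi z$.

The mapping $\alpha\kappa I+KT$ is $2\alpha^2\|B\|^2$-Lipschitzian. Since $\alpha\le\alpha_0$, (3.6) gives $\|\Psi z\|\le\text{const}+\|z\|/2$. So $\Psi$ maps some closed ball $C_0$ into itself. If $\kappa=0$, then $\Psi$ is compact, and Schauder's theorem provides a zero of $R$.

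Now let $\phi$ be regular. We follow the measure-of-noncompactness approach to minimal displacement (compare [2]). The sets $C_{j+1}=\overline{\operatorname{conv}}\,\Psi(C_j)$ decrease and are $\Psi$-invariant. Their Kuratowski measures $\chi_j$ decrease to some $\chi$. By (3.6) and the compactness of $K$,
$$\chi_{j+1}\le\alpha\kappa\,\phi^{-1}\big(\chi_j/(\alpha\gamma)\big).$$
If $\chi>0$, write $\chi=\alpha r\psi(r)$. Passing to the limit gives $\psi(r)\le\kappa$. In all cases, $\chi\le E(\alpha)$.

Given $\varepsilon>0$, some $C_j$ contains a finite $(\chi+\varepsilon)$-net of itself. Let $\Pi$ be the metric projection onto the convex hull of this net. Brouwer's theorem gives a point $z$ of the hull with $z=\Pi\Psi z$. Then $\|R(Xz)\|=\|z-\Psi z\|\le\chi+\varepsilon$. $\square$

**Corollary 3.3.** *Let $\phi$ be regular. There is $c>0$ such that (1.10) holds for all $\alpha\le\alpha_0$ and $t>0$, both for $T=T(t)$ and for the mean over $[0,t]$. A single pair $\Gamma,f$ gives the lower bound for all $\alpha\le\alpha_0$ and $t\ge1$.*

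*Proof.* Theorem 3.2 gives the upper bound. If $d(s)=0$ for some $s>0$, the lower bound is trivial for small $c$. Otherwise apply Theorem 3.1, noting that $q(\mu)\ge1/e$ for $t\ge1$. For $t<1$, use the semigroup $s\mapsto T(s/t)$. $\square$

*Example 3.4.* Let $H=\ell^2\times\ell^2$, $\varepsilon>0$, $p>1$, and
$$A(y,z)=(y+\varepsilon z,\ z-\varepsilon y),\qquad\gamma=\bar\gamma=1,\qquad\phi(r)=\frac{r^p}{1+r^{p-1}}.$$
Then $\|A-I\|=\varepsilon$ and $d(s)=\varepsilon^2s$. As $\alpha\to0$, the worst-case minimal residual has exact order
$$\alpha^{2+1/(p-1)}.$$
The data from Theorem 3.1 satisfy all the stated hypotheses of Theorems 3.1 and 3.6 of [6] and, with $T=T(1)$, those of Corollary 3.4 of [6]. Nevertheless, $x_n$ does not exist for any $n\ge1$.

In finite dimensions, Theorem 3.2 gives exact solutions for $\alpha\le\alpha_0$. The threshold then reappears in the cost of computing them.

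**Theorem 3.5.** *Let $H=\mathbb R^N\times\mathbb R^N$, $A(y,z)=(y+z,z-y)$, $\gamma=1$, and $T(s)(y,z)=(y,e^{-s}z)$. Let $\phi$ be regular, $\alpha\le\alpha_0$, and $T=T_\mu$ with $q(\mu)\ge1/4$. Put $E_0(s)=s^2\psi^{-1}(s)$. Consider algorithms with evaluation access to an unknown $f\in\mathcal F_\phi$ that has $\|f(0)\|\le1$ and Lipschitz constant at most $6+12\psi_\infty$. There are $c,C>0$, depending only on $\phi$, such that:*

(1) *residual at most $E_0(8\alpha)$ can be reached with $C\alpha^{-4}\log(2+1/E_0(8\alpha))$ evaluations, in every dimension;*

(2) *for large $N$, reaching residual at most $E_0(c\alpha)$ requires at least $2^{cN}$ evaluations in the worst case.*

*Proof.* (1) We use inexact proximal steps starting from $0$, where $\|R(0)\|\le1$. Suppose $\varrho=\|R(x)\|>E_0(8\alpha)$, and put $W(x')=R(x')+2\alpha^2(x'-x)$. Since $\|B\|=1$, (2.3) shows that $W$ is $\alpha^2$-strongly monotone. It has a Lipschitz bound $L_W$ depending only on $\phi$.

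Starting at $x$, iterate the contraction $I-\alpha^2L_W^{-2}W$. Each step multiplies the norm of the value of $W$ by at most $(1-\alpha^4/L_W^2)^{1/2}$. After $O(\alpha^{-4})$ steps we obtain $x'$ with $\|W(x')\|\le\varrho/8$.

Let $t=\|x'-x\|$. By (2.2) and (2.3), $\alpha\psi(t)t\le9\varrho/8$. If $\psi(t)\ge8\alpha$, then $2\alpha^2t\le9\varrho/32$. Otherwise $2\alpha^2t\le E_0(8\alpha)/32\le\varrho/32$. In both cases
$$\|R(x')\|\le\varrho/8+2\alpha^2t<\varrho/2.$$
Repeating this halving step proves (1).

(2) Let $\Phi$ be an instance of the problem in Lemma 2.3. Put $q=q(\mu)$ and
$$\Lambda=1+4\psi_\infty,\qquad M=\Lambda+\frac q\alpha-q,\qquad\nu=\frac{q^2}{4M},\qquad r=\frac13\psi^{-1}(\nu/2).$$
Then $\alpha/(128\Lambda)\le\nu\le\alpha/4$. With $g$ from Lemma 2.6, set
$$G(y,z)=\big(g(y)+qz/2,\ \Lambda z-qy/2\big),\qquad f=A-G.$$
The required bounds on $f(0)$ and on the Lipschitz constant follow from that lemma.

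Here $B$ is skew-adjoint. For $t=\|x-x'\|$, (2.5) therefore gives
$$\langle Dx-Dx',x-x'\rangle\ge\max\{\nu t^2/2,\ \Lambda(t^2/2-2r^2)\}.$$
The first term is at least $\psi(t)t^2$ when $t\le3r$, and the second is when $t\ge3r$. So $f\in\mathcal F_\phi$.

By (3.1), $R(y,z)/\alpha=(g(y)-qz/2,\ Mz-qy/2)$. Eliminating $z$ and using (2.6), we get
$$\|R(y,z)\|\ge\frac{\alpha\nu r}{4L}\,\|y/r-\Phi(y/r)\|.$$
For small $c$, we have $E_0(c\alpha)\le\delta\alpha\nu r/(4L)$. A point with residual at most $E_0(c\alpha)$ thus yields a solution $y/r$ of the problem in Lemma 2.3. Each evaluation of $f$ takes one evaluation of $\Phi$, so (2) follows. $\square$

We next consider uniqueness, in any dimension.

**Theorem 3.6.** *Let $\phi$ be flat, and suppose that $B$ is not cocoercive. There are $f\in\mathcal F_\phi$ and a semigroup $\Gamma$ with $\|T(s)x-x\|\le s$ such that $R$ has at least three zeros whenever $\alpha\in(0,1]$ and $T=T_\mu$ with $\mu(\{0\})\le1/2$.*

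*Proof.* Let $V$ be the subspace of those $v\in H$ for which $\langle v,\cdot\rangle$ is bounded with respect to $|\cdot|_B$. We claim that $Bw\notin V+\mathbb Rw$ for some unit vector $w$.

Otherwise $B$ induces a linear mapping on the algebraic quotient $H/V$ for which every nonzero vector is an eigenvector. Then $(B-aI)H\subset V$ for some $a\in\mathbb R$, and uniform boundedness gives $\|(B^*-aI)x\|\le C_1|x|_B$. Since $\|(B+B^*)x\|\le2\|B\|^{1/2}|x|_B$, also $\|(B+aI)x\|\le C_2|x|_B$. Taking the inner product with $x$ gives $|a|\|x\|\le(C_2+\|B\|^{1/2})|x|_B$. Hence $B$ is cocoercive, a contradiction.

Let $Y=w^\perp$, and let $b$ be the projection of $Aw$ onto $Y$. The functional $\langle b,\cdot\rangle$ is not $|\cdot|_B$-bounded on $Y$, because a Hahn–Banach extension would give $Bw\in V+\mathbb Rw$. If $C$ is the compression of $B+B^*$ to $Y$, it follows that
$$\langle(C+\varepsilon I)^{-1}b,b\rangle=\sup_{0\ne y\in Y}\frac{\langle b,y\rangle^2}{2|y|_B^2+\varepsilon\|y\|^2}\longrightarrow\infty\qquad(\varepsilon\downarrow0). \tag{3.7}$$

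Put $\bar\psi(r)=\sup_{0<s\le r}\psi(s)$ and $h(r)=4\int_4^5\bar\psi(rs)\,ds$, with $h(0)=0$. The function $h$ is continuous, nondecreasing, and positive on $(0,\infty)$, and $rh(r)$ is Lipschitzian. Therefore $y\mapsto h(\|y\|)y$ is Lipschitzian, and
$$\big\langle h(\|y\|)y-h(\|y'\|)y',y-y'\big\rangle\ge\frac{h(\|y\|)+h(\|y'\|)}2\|y-y'\|^2\ge\frac12h\Big(\frac{\|y-y'\|}2\Big)\|y-y'\|^2.$$

With $\Lambda=2\|B\|+4\psi_\infty$, define for $y\in Y$ and $z\in\mathbb R$
$$G(y+zw)=Cy+h(\|y\|)y+\frac z4b+\Big(\Lambda z-\frac{\langle b,y\rangle}4\Big)w,$$
$$T(s)(y+zw)=y+\operatorname{sgn}(z)(|z|-s)_+w.$$
Let $f=(A-G)/\gamma$. Then
$$\langle Dx-Dx',x-x'\rangle\ge\frac12h\Big(\frac{\|y-y'\|}2\Big)\|y-y'\|^2+4\psi_\infty(z-z')^2.$$
For $t=\|x-x'\|$, one of the two squares is at least $t^2/2$, and $h(t/4)\ge4\psi(t)$. Hence $f\in\mathcal F_\phi$.

For $z>0$, put $Q(z)=\int\min\{z,s\}\,d\mu(s)$ and $\zeta=Q(z)-z/4$. By (3.1), the equation $R(y+zw)=0$ is the system
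$$Cy+h(\|y\|)y=\zeta b,\qquad \omega(z):=\big(\alpha^{-1}-\langle Aw,w\rangle\big)Q(z)+\Lambda z-\frac{\langle b,y\rangle}4=0.$$
By Lemma 2.1, the first equation determines $y$ continuously as a function of $z$.

As $z\downarrow0$, we have $y\to0$ and $\zeta/z\to\mu((0,\infty))-1/4\ge1/4$. Thus (3.7) gives $\omega(z)/z\to-\infty$. As $z\to\infty$, we have $Q(z)/z\to0$. So eventually $\zeta<0$, $\langle b,y\rangle\le0$, and $\omega(z)>0$. Consequently $R$ has a zero $x\ne0$. Since $R$ is odd, $-x$ and $0$ are zeros as well. $\square$

**Corollary 3.7.** *Fix $A,\gamma,\phi$ and parameters satisfying (1.4) or (1.5).*

(1) *Equation (1.3) is solvable for all large $n$, for every $\Gamma$ and $f\in\mathcal F_\phi$, if and only if $\phi$ is not flat or $d(s)=0$ for some $s>0$.*

(2) *It is uniquely solvable for all large $n$, for every $\Gamma$ and $f\in\mathcal F_\phi$, if and only if $\phi$ is not flat or $A-\gamma I$ is cocoercive.*

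*Proof.* Necessity follows from Theorems 3.1 and 3.6. If $\phi$ is not flat, Lemma 2.5(1) shows that $D$ is strongly monotone. In that case, and when $B$ is cocoercive, Lemmas 2.5 and 2.1 give unique solvability for small $\alpha_n$. If $d(s)=0$ for some $s>0$, Theorem 3.2 gives solvability. $\square$

Finally, the convergence assertions of [6] survive in an inexact form. We reduce them to the case of a constant anchor, an idea used for Meir–Keeler contractions by Suzuki [13].

**Theorem 3.8.** *Assume (1.1), $f\in\mathcal F_\phi$, and (1.4) or (1.5). Let $R_n$ be the residual for $\alpha_n,T_n$. There are sequences with $\|R_n(x_n)\|=o(\alpha_n)$, and each of them converges strongly to the unique solution $x^*$ of (1.6).*

*Proof.* Lemmas 2.1 and 2.5(1), applied to $G=B+D$, give $x^*$. It is the point of $F(\Gamma)$ nearest to $u=x^*-G(x^*)$. The points $y_n$ of Lemma 2.4 therefore converge to $x^*$, and so do the points $T_ny_n$. Hence
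$$R_n(y_n)/\alpha_n=u-T_ny_n+AT_ny_n-\gamma f(y_n)\longrightarrow0,$$
which proves existence.

Let $\|R_n(x_n)\|=o(\alpha_n)$. Whenever $n$ is large and $\|x_n-y_n\|\ge\varepsilon$, Lemma 2.5 gives
$$\frac{\|R_n(x_n)-R_n(y_n)\|}{\alpha_n}\ge\Big(\frac{\psi(\varepsilon)}2-\alpha_n\|B\|^2\Big)\varepsilon.$$
The left side tends to $0$, so this happens only finitely often. Thus $x_n\to x^*$. $\square$

*Remark 3.9.* (1) If $A$ is self-adjoint or $\gamma<\bar\gamma$, then $B$ is cocoercive. In these cases Theorems 3.1 and 3.6 of [6] are valid, with $x_n$ defined for large $n$. For flat gauges, cocoercivity of $A-\gamma I$ is the weakest hypothesis on $A$ that can replace self-adjointness there.

(2) If $A-A^*$ is compact, then $d(s)=0$ for small $s$. Solutions then exist for large $n$ and converge, although they need not be unique.
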